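# The Exact Consistency–Robustness Frontier of Strategyproof Linear Regression with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labels in a regression with $d$ parameters are reported by self-interested agents, the best strategyproof mechanism loses a factor $d+1$ in squared error against least squares. We determine how much of this loss can be recovered from untrusted advice. A mechanism is $\alpha$-consistent if it loses at most a factor $\alpha$ when the advice is correct, and $\beta$-robust if it never loses more than a factor $\beta$. We prove that a deterministic strategyproof mechanism with both guarantees exists for every design if and only if

$$\beta\ge d+1\qquad\text{and}\qquad \frac1\alpha+\frac d\beta\le 1 .$$

In particular, doubling the worst-case guarantee reduces the loss under correct advice from $d+1$ to $2$. The lower bound holds for advice of any form. It is attained by a group strategyproof mechanism that turns predicted labels into the weights and the anchor of an $\ell_1$ fit. We also show that predicted residuals alone are useless, and that predicted coefficients alone give a quadratically worse rate within the family of penalized $\ell_1$ mechanisms.

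## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a public design matrix of rank $d$, with nonzero rows $x_1,\dots,x_n$ and column space $V$. Agent $i$ privately holds a label $y_i\in\mathbb R$. A *mechanism* maps the reported labels to fitted values $M(y)\in V$. Agent $i$ wants $M_i(y)$ to be close to $y_i$, and there are no payments. The learner wants $\|y-M(y)\|^2$ to be close to

$$\mathrm{OPT}(y):=\min_{v\in V}\|y-v\|^2 .$$

Least squares rewards agents who exaggerate. The standard remedy is *weighted least absolute deviations* (LAD),

$$M(y)\in\operatorname*{argmin}_{v\in V}\Big\{\sum_i w_i|y_i-v_i|+\Omega(v)\Big\},\tag{1}$$

where the weights $w_i>0$ and the convex penalty $\Omega$ do not depend on the reports. With suitable tie-breaking, truthful reporting is a dominant strategy [3, 5]. Chen, Podimata, Procaccia and Shah [3] began the study of how well such mechanisms approximate $\mathrm{OPT}$. Huang, Pan, Mitzenmacher, Tambe and Chen [7] recently proved that the optimal ratio is $d+1$.

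A learner often has side information, such as last season's labels. Mechanisms with *advice* try to exploit it without trusting it. They are judged by their ratio when the advice is correct (*consistency*) and by their ratio under arbitrary advice (*robustness*). Balkanski and Zhu [2] introduced this model for strategyproof learning and found the optimal trade-off for regression with one parameter and absolute loss. To our knowledge, no trade-off was known for regression with two or more parameters.

This leaves three questions.

1. Can advice remove the factor $d$ while the robustness stays of order $d$?
2. What is the exact trade-off in dimension $d$?
3. What must the advice contain, and what happens when it is slightly wrong?

Our answers are as follows.

1. Yes. With predicted labels, consistency $2$ and robustness $2d$ are achievable on every design.
2. The optimal trade-off is the curve $1/\alpha+d/\beta=1$ for $\beta\ge d+1$ (Corollary 4.3). Its endpoint $\alpha=\beta=d+1$ is the optimum without advice.
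3. Predicted residuals alone give no improvement (Theorem 3.2). Predicted coefficients alone give consistency $1+\gamma$ with robustness $O(d^2/\gamma^2)$ for $\gamma\le1$. For $d\ge2$, no mechanism of the form (1) improves this exponent of $\gamma$ (Theorems 3.3 and 3.4). With predicted labels, the guarantee can be made to degrade continuously with the prediction error (Theorem 4.4).

Section 2 reviews earlier results. Section 3 treats the two kinds of partial advice, and Section 4 combines them to reach the frontier. Sections 5 and 6 discuss the results and what remains open. Appendix A covers intercepts, lotteries and other norms. Appendix B contains the proofs.

### Notations

The norm $\|\cdot\|$ is Euclidean, $\mathbf u_k$ is the $k$-th standard basis vector, and $\mathbf 1$ is the all-ones vector. Absolute values, inequalities and the product $\circ$ act on vectors coordinatewise. We write $v_D$ for the restriction of $v$ to an index set $D$.

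Let $P$ be the orthogonal projection onto $V$, and set $\omega_i:=\|P\mathbf u_i\|>0$. Thus $\omega_i^2$ is the leverage of agent $i$. Taking the trace of $P$, and applying the triangle and Cauchy–Schwarz inequalities, gives

$$\|\omega\|^2=d,\qquad \|Pe\|\le\sum_i\omega_i|e_i|\quad(e\in\mathbb R^n),\qquad |v_i|\le\omega_i\|v\|\quad(v\in V).\tag{2}$$

## 2 Literature Review

We use the incentive model of [3], in which agent $i$ may have any single-peaked preference over $M_i$ with peak $y_i$. Mechanisms are deterministic unless stated otherwise.

**Definition 2.1 (Strategyproofness).** A mechanism is *strategyproof* if no agent can gain by misreporting. Equivalently, $M_i(y)$ lies weakly between $y_i$ and $M_i(y_i',y_{-i})$ for all $i$, $y$ and $y_i'$. It is *group strategyproof* if no coalition can misreport so that no member loses and some member gains.

**Definition 2.2 (Advice, Consistency and Robustness).** An *advice scheme* is a map $A$ from $\mathbb R^n$ onto an arbitrary set $Z$. A mechanism with advice is a family $M(\cdot\,;z)$, $z\in Z$, of strategyproof mechanisms. It is *$\alpha$-consistent* and *$\beta$-robust* if, for all $y$ and $z$,

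$$\|y-M(y;A(y))\|^2\le\alpha\,\mathrm{OPT}(y),\qquad \|y-M(y;z)\|^2\le\beta\,\mathrm{OPT}(y).$$

A pair of real numbers $\alpha,\beta\ge1$ is *achievable in dimension $d$* if such a mechanism exists for every design of rank $d$.

We consider three schemes: *label advice* $A(y)=y$, *coefficient advice* $A(y)=Py$, and *residual advice* $A(y)=y-Py$.

### 2.1 Guarantees without Advice

**Lemma 2.3 (Theorem 1 in [3], extending [5]).** Fix positive weights and a convex function $\Omega:V\to\mathbb R$. If ties in (1) are broken by minimizing a fixed strictly convex function, then the mechanism is group strategyproof.

**Lemma 2.4 (Theorems 3.1 and 4.5 in [7]).** Without advice, the ratio $d+1$ is attainable on every design of rank $d$. On the design with $n=d+1$ and $V=\mathbf 1^\perp$, neither a strategyproof mechanism nor a lottery over such mechanisms has a smaller ratio.

For constant functions, the optimal ratio $2$ is due to Feldman and Wilf [6].

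### 2.2 Guarantees with Advice

Balkanski and Zhu [2] treat constant functions and homogeneous linear functions of one variable. Their loss is the absolute loss, their agents may hold several points, and their advice predicts the optimal function. They obtain consistency $1+\gamma$ with robustness $1+4/\gamma$ for $\gamma\in(0,2]$, and prove a matching lower bound for constant functions.

Their mechanism adds copies of the advice to the data, which amounts to an $\ell_1$ penalty centered at the advice. The same device appears in facility location [1] and goes back to Moulin's phantom voters [10]. With one point per agent, LAD minimizes the absolute loss exactly. We therefore use the squared loss, as in [3, 7].

### 2.3 Other Related Work

(I) The consistency–robustness framework is due to Lykouris and Vassilvitskii [9]. Predicting the agents' private data, as label advice does, is a standard choice in mechanism design [14].

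(II) In sparse estimation, Zou [15] uses an initial estimator to set $\ell_1$ weights. Takada and Fujisawa use it as the center of an $\ell_1$ penalty [12], and later in both roles at once [13]. Our objective (3) has this combined form. The rule for choosing its weights and center is different, as is the analysis.

## 3 Trade-offs for Residual Advice and Coefficient Advice

All of our mechanisms belong to one family. Given weights $w\ge\omega$, an *anchor* $a\in V$ and a strength $\eta\in[0,1)$, let

$$M_{w,a,\eta}(y):=\operatorname*{argmin}_{v\in V}\Big\{\sum_iw_i|y_i-v_i|+\eta\sum_i\omega_i|v_i-a_i|\Big\},\tag{3}$$

where ties are broken by minimizing $\|v-a\|^2$. By Lemma 2.3, this is group strategyproof whenever $(w,a,\eta)$ depends only on the design and the advice. Put $\tau:=(1+\eta)/(1-\eta)$.

**Lemma 3.1 (Robustness of Anchored LAD).** For every $y$,

$$\|y-M_{w,a,\eta}(y)\|^2\le\big(1+\tau^2\|w\|^2\big)\,\mathrm{OPT}(y).$$

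*Proof.* See B.1.1.

The case $w=\omega$, $\eta=0$ recovers the ratio $d+1$ of [7].

### 3.1 Residual Advice

Predicted residuals suggest which agents should receive large weights, but they do not locate the fit.

**Theorem 3.2 (No Gain from Residual Advice).** If $(\alpha,\beta)$ is achievable in dimension $d$ with residual advice, then $\alpha\ge d+1$.

*Proof.* See B.2.1.

### 3.2 Coefficient Advice

Predicted coefficients supply an anchor, and this already helps.

**Theorem 3.3 (Upper Bound for Coefficient Advice).** Let $1<\alpha\le d+1$, and choose $\eta$ so that $\tau^2=d\alpha/(\alpha-1)^2$. With coefficient advice $z$, the mechanism $M_{\omega,z,\eta}$ is $\alpha$-consistent and has robustness

$$1+\frac{d^2\alpha}{(\alpha-1)^2}.$$

*Proof.* See B.2.2.

The robustness grows like $(\alpha-1)^{-2}$, whereas the one-parameter trade-off in [2] has exponent $-1$. No other choice of weights or penalty avoids this.

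**Theorem 3.4 (Lower Bound for Penalized LAD with Coefficient Advice).** Let $d\ge2$ and $0<\gamma\le 1/(112d)$. There is a design of rank $d$ with the following property. Consider any mechanism of the form (1) whose positive weights and convex penalty $\Omega:V\to\mathbb R$ depend only on the design and the coefficient advice. If it is $(1+\gamma)$-consistent and $\beta$-robust, then

$$\beta\ge\frac{d-1}{1024\,\gamma^2}.$$

*Proof.* See B.2.3.

Hence, for each fixed $d\ge2$, the best robustness in this family is $\Theta(\gamma^{-2})$ as $\gamma\to0$.

## 4 Beyond Partial Advice

Label advice contains both the coefficients and the residuals. We now use it to choose the anchor and the weights jointly.

### 4.1 Saddle-Point LAD

Fix a robustness level $\beta\ge d+1$. By Lemma 3.1 with $\eta=0$, every weight vector in

$$\mathcal W_\beta:=\{w:\ w\ge\omega,\ \|w\|^2\le\beta-1\}$$

gives a $\beta$-robust mechanism, whatever the anchor is. This set is nonempty, convex and compact.

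Given predicted labels $\tilde y$, let $(a,w)$ be a saddle point of

$$\min_{v\in V}\ \max_{w'\in\mathcal W_\beta}\ \sum_iw'_i\,|\tilde y_i-v_i|.\tag{4}$$

*Saddle-Point LAD* is the mechanism $M_{w,a,0}$. Among all weights known to be safe, it selects those under which the prediction is hardest to fit.

The saddle point is found by second-order cone programming before any report is received. The fit itself requires a linear program, followed by a quadratic program to break ties.

### 4.2 Guarantees for Saddle-Point LAD

**Theorem 4.1 (Upper Bound for Label Advice).** For every design of rank $d$ and every $\beta\ge d+1$, Saddle-Point LAD is group strategyproof, $\beta$-robust and $\frac{\beta}{\beta-d}$-consistent.

*Proof.* See B.3.1.

**Theorem 4.2 (Lower Bound for Arbitrary Advice).** If $(\alpha,\beta)$ is achievable in dimension $d$ with any advice scheme, then $\beta\ge d+1$ and $\alpha\ge\frac{\beta}{\beta-d}$.

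*Proof.* See B.3.2.

Theorem 4.2 applies to every strategyproof mechanism, whether or not it has the form (1). The two bounds coincide.

**Corollary 4.3 (Exact Frontier).** For every $d\ge1$, the following are equivalent.

1. The pair $(\alpha,\beta)$ is achievable in dimension $d$ with some advice scheme.
2. It is achievable with label advice by a group strategyproof mechanism.
3. $\beta\ge d+1$ and $\dfrac1\alpha+\dfrac d\beta\le1$.

With $\eta=0$, the anchor acts only through tie-breaking. A positive strength makes the mechanism tolerant of prediction errors, at a small cost in robustness.

**Theorem 4.4 (Inexact Advice).** Let $(a,w)$ be a saddle point of (4), let $\alpha=\beta/(\beta-d)$, and let $0<\eta<1$. The mechanism $M=M_{w,a,\eta}$ is group strategyproof and $\tau^2\beta$-robust. For all $y$ and $\tilde y$,

$$\|y-M(y)\|\le\sqrt{\alpha\,\mathrm{OPT}(y)}+\frac{4\sqrt\beta}{\eta}\,\|y-\tilde y\|.$$

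Moreover, $M(y)=a$ whenever $\operatorname{sgn}(y-a)=\operatorname{sgn}(\tilde y-a)$.

*Proof.* See B.3.3.

## 5 Discussion

### 5.1 Shape of the Frontier

The table compares the optimal robustness with the guarantee for coefficient advice.

| Consistency | Optimal robustness (Corollary 4.3) | Coefficient advice (Theorem 3.3) |
|---|---|---|
| $d+1$ | $d+1$ | $d+2$ |
| $2$ | $2d$ | $2d^2+1$ |
| $1+\gamma$ | $d(1+\gamma)/\gamma$ | $1+d^2(1+\gamma)/\gamma^2$ |

The lower bound explains the formula. When $n=d+1$, least squares divides the squared error among the agents in fixed shares. A $\beta$-robust mechanism must fit exactly every agent whose share is below $1/\beta$. Up to $d$ agents can be of this kind, so a total share of nearly $d/\beta$ is unavailable. The remaining share $1-d/\beta$ must absorb the whole discrepancy, and its reciprocal is the consistency. Theorem 4.1 shows that no design, however many agents it has, is harder than this one.

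### 5.2 Future Work

We have not determined the frontier for coefficient advice over all strategyproof mechanisms. For $1<\alpha\le d+1$, the best robustness lies between $d\alpha/(\alpha-1)$ and $1+d^2\alpha/(\alpha-1)^2$. Theorem 3.4 shows that reaching the lower value for $\alpha$ near $1$ would require a mechanism outside the family (1).

For lotteries we locate the frontier only within a factor of $4$ (Theorem A.2). We do not treat mechanisms that are truthful only in expectation, or agents who hold several points.

## 6 Conclusion

The optimal trade-off between consistency and robustness for deterministic strategyproof least squares with $d$ parameters is $1/\alpha+d/\beta=1$. It is attained by a weighted LAD fit whose weights and anchor form a saddle point computed from predicted labels.

# Appendices

## A Additional Results

The frontier is unchanged in two variants of the model.

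**Theorem A.1 (Intercepts and Symmetric Preferences).** Theorem 4.2 remains true in each of the following cases.

1. Only designs with an intercept are allowed, and the intercept counts as one of the $d$ parameters.
2. Agent $i$ is known to have the loss $|y_i-M_i|$, and mechanisms are required to be group strategyproof for these losses.

*Proof.* See B.4.1.

A *lottery* draws a strategyproof mechanism from a distribution that may depend on the design and the advice, but not on the reports. Its consistency and robustness refer to the expected squared error.

**Theorem A.2 (Lotteries).** If lotteries achieve $(\alpha,\beta)$ in dimension $d$ with $\alpha>1$, then $\beta\ge\frac14\cdot\frac{d\alpha}{\alpha-1}$.

*Proof.* See B.4.2.

For the last result, let $1<q<\infty$ and $1/q+1/q'=1$. Ratios now compare $\|y-M(y)\|_q$ with $\min_{v\in V}\|y-v\|_q$.

**Theorem A.3 (Other Norms).** For $\alpha>1$, set $B:=\big(d/(1-\alpha^{-q'})\big)^{1/q'}$. The pair $(\alpha,1+2B)$ is achievable in dimension $d$ with label advice. No pair $(\alpha,\beta)$ with $\beta<B$ is achievable with any advice scheme.

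*Proof.* See B.4.3.

## B Proofs

We write $\partial|t|$ for the subdifferential of the absolute value. It equals $\{\operatorname{sgn}t\}$ for $t\ne0$ and $[-1,1]$ for $t=0$.

### B.1 Basic Lemmas

#### B.1.1 Proof of Lemma 3.1

Let $v=M_{w,a,\eta}(y)$, $e=y-v$ and $r=y-Py$. Then $e=r+Pe$ and $\|r\|^2=\mathrm{OPT}(y)$. By optimality in (3), there are $s_i\in\partial|e_i|$ and $\sigma_i\in\partial|v_i-a_i|$ such that

$$\zeta:=w\circ s-\eta\,\omega\circ\sigma\ \in V^\perp.\tag{5}$$

Since $w\ge\omega$, we obtain from (2) that

$$\langle\zeta,e\rangle\ge(1-\eta)\sum_i\omega_i|e_i|\ge(1-\eta)\|Pe\|.$$

Since $\zeta\in V^\perp$ and $|\zeta|\le(1+\eta)w$,

$$\langle\zeta,e\rangle=\langle\zeta,r\rangle\le(1+\eta)\|w\|\,\|r\|.$$

Hence $\|Pe\|\le\tau\|w\|\|r\|$. The claim follows from $\|e\|^2=\|r\|^2+\|Pe\|^2$. ∎

#### B.1.2 Two Consequences of Strategyproofness

The first is a standard property of single-peaked domains [3, 10].

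**Lemma B.1.** Let $M$ be strategyproof. If $M_i(y)<y_i$, then raising $y_i$ leaves $M_i$ unchanged. If $M_i(y)>y_i$, then lowering $y_i$ leaves $M_i$ unchanged.

*Proof.* Suppose $M_i(y)<y_i<y_i'$, and let $y'=(y_i',y_{-i})$. Since $M_i(y)$ lies between $y_i$ and $M_i(y')$, we have $M_i(y')\le M_i(y)$. Since $M_i(y')$ lies between $y_i'$ and $M_i(y)$, we have $M_i(y')\ge M_i(y)$. The other case is symmetric. ∎

**Lemma B.2.** Let $V=c^\perp\subset\mathbb R^{d+1}$ with $\|c\|=1$, and let $M$ be strategyproof with ratio at most $\beta$ on all inputs. If $\beta c_i^2<1$, then $M_i(y)=y_i$ for every $y$.

*Proof.* Here $\mathrm{OPT}(y)=\langle c,y\rangle^2$. Suppose $M_i(y)\ne y_i$, and move $y_i$ a distance $L$ further away from $M_i(y)$. By Lemma B.1, the squared error becomes at least $L^2$. The optimum becomes $c_i^2L^2+O(L)$. Letting $L\to\infty$ gives $\beta c_i^2\ge1$. ∎

### B.2 Proofs for Partial Advice

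#### B.2.1 Proof of Theorem 3.2

Take $V=\mathbf 1^\perp\subset\mathbb R^{d+1}$. All $y$ with $\sum_iy_i=1$ have the same residual vector $\mathbf 1/(d+1)$, and they satisfy $\mathrm{OPT}(y)=1/(d+1)$. Fix this vector as the advice, and write $e(y)=y-M(y)$. Then $\sum_ie_i(y)=\sum_iy_i$.

Suppose $t=\sum_iy_i>0$. If agent $i$ reports $y_i-t$, the reported vector lies in $V$, so robustness forces an exact fit. Strategyproofness then gives $M_i(y)\in[y_i-t,y_i]$. Hence $e(y)\ge0$ whenever $t>0$.

For an integer $R$, let $\Lambda_R$ be the set of $y\in\mathbb Z^{d+1}$ with $\sum_iy_i=1$ and $|y_1|,\dots,|y_d|\le R$. It has $(2R+1)^d$ elements. Suppose that $e(y)$ has at least two positive coordinates for every $y\in\Lambda_R$.

Map each pair $(y,i)$ with $y\in\Lambda_R$ and $e_i(y)>0$ to $y'=y+2\mathbf u_i$. Lemma B.1 gives $e_i(y')>2$. The coordinates of $e(y')$ are nonnegative and sum to $3$, so at most one of them exceeds $2$. The map is therefore injective.

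Its image consists of integer vectors with sum $3$ whose first $d$ coordinates are at most $R+2$ in absolute value. Thus $2(2R+1)^d\le(2R+5)^d$, which fails for large $R$.

So some $y$ with sum $1$ has $e(y)=\mathbf u_i$ for some $i$. The advice is correct for this $y$, and the ratio is $d+1$. ∎

#### B.2.2 Proof of Theorem 3.3

Since $\alpha\le d+1$, we have $d\alpha>(\alpha-1)^2$, so a suitable $\eta\in(0,1)$ exists. The robustness bound is Lemma 3.1 with $\|w\|^2=d$.

For consistency, let $a=Py$. Use the notation of B.1.1 and set $\Delta=v-a=-Pe$. We may assume $\Delta\ne0$. Let

$$D=\{i:e_i\Delta_i<0\},\qquad \rho=\|\Delta_D\|^2/\|\Delta\|^2.$$

Taking the inner product of (5) with $\Delta$ gives $\sum_i\omega_i(s_i\Delta_i-\eta|\Delta_i|)=0$. We have $s_i\Delta_i=-|\Delta_i|$ on $D$ and $s_i\Delta_i\le|\Delta_i|$ elsewhere. Therefore

$$\tau\sum_{i\in D}\omega_i|\Delta_i|\le\sum_{i\notin D}\omega_i|\Delta_i|.$$

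By (2), $\omega_i\ge|\Delta_i|/\|\Delta\|$, so the left side is at least $\tau\rho\|\Delta\|$. By Cauchy–Schwarz, the right side is at most $\sqrt{d(1-\rho)}\,\|\Delta\|$. Hence $\rho<1$ and

$$\frac{\rho^2}{1-\rho}\le\frac d{\tau^2}=\frac{(\alpha-1)^2}{\alpha}.$$

The left side increases in $\rho$, and equality holds at $\rho=1-1/\alpha$. So $\rho\le1-1/\alpha$.

Finally, $\|\Delta\|^2=-\langle e,\Delta\rangle\le\|e\|\,\|\Delta_D\|$, which gives $\|\Delta\|^2\le\rho\|e\|^2$. Thus

$$\mathrm{OPT}(y)=\|e\|^2-\|\Delta\|^2\ge\|e\|^2/\alpha.\qquad∎$$

#### B.2.3 Proof of Theorem 3.4

*The design.* Let $N$ be the largest even integer with $14\gamma N<1$. The assumption on $\gamma$ gives

$$N\ge\frac1{14\gamma}-2\ge\frac1{16\gamma}\ge7d.$$

Set $\kappa=2/(N(d-1))$. For $k=1,\dots,d$ and $\sigma=\pm1$, place $N$ agents at

$$x_{k,\sigma}=\mathbf u_k+\sigma\kappa(\mathbf 1-\mathbf u_k)\in\mathbb R^d.$$

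The $2N$ agents with index $k$ form *group $k$*.

Fix the advice $0$, which fixes $w$ and $\Omega$. We regard $\Omega$ as a function of the coefficient vector $\theta$, where $v=X\theta$. Let $i_*$ be an agent of smallest weight $w_*$. By symmetry we may assume that its covariate is $x_*=x_{1,\sigma_*}$.

*Step 1: consistency forces a linear lower bound on $\Omega$.* Define two label vectors $y^+$ and $y^-$ as follows.

- In group 1, agent $i_*$ has label $1-2N$, and every other agent has label $1$.
- At each $x_{k,\sigma}$ with $k\ne1$, a fixed half of the agents have label $\sigma_*\kappa\pm2$, and the other half have label $\sigma_*\kappa\mp2$.

Group 1 contributes $2N(\mathbf u_1-x_*)=-2N\sigma_*\kappa(\mathbf 1-\mathbf u_1)$ to $\sum_iy_i^\pm x_i$. Each other group $k$ contributes $2N\sigma_*\kappa\,\mathbf u_k$. The total is zero, so $Py^\pm=0$ and the advice is correct for both vectors. Also,

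$$\|y^\pm\|^2\le4N^2+2N(d-1)(4+\kappa^2)\le14N^2.$$

Let $v^\pm=X\theta^\pm$ be the outputs. Consistency gives $\|v^\pm\|^2\le\gamma\|y^\pm\|^2<N$. Each fitted value is shared by $N$ agents, so $|v_i^\pm|<1\le|y_i^\pm|$ for all $i$. Every residual is therefore nonzero and has the sign of its label. By optimality in (1),

$$g^\pm:=\sum_iw_i\operatorname{sgn}(y_i^\pm)\,x_i\in\partial\Omega(\theta^\pm).$$

Outside group 1, the signs of $y^+$ and $y^-$ are opposite. Averaging the two subgradient inequalities gives a constant $C$ such that

$$\Omega(\theta)\ge\Big\langle\sum_{i\in\text{group }1}w_ix_i-2w_*x_*,\ \theta\Big\rangle-C\qquad\text{for all }\theta.\tag{6}$$

*Step 2: the other groups outweigh agent $i_*$.* We have $x_{k,+}+x_{k,-}=2\mathbf u_k$ and

$$\frac N4\sum_{k\ne1}(x_{k,+}-x_{k,-})=\mathbf u_1+\frac{d-2}{d-1}(\mathbf 1-\mathbf u_1).$$

Consequently,

$$x_*=\sum_{k\ne1}\sum_{\sigma=\pm1}\Big[\frac{\sigma N}4+\frac12\Big(\sigma_*\kappa-\frac{d-2}{d-1}\Big)\Big]x_{k,\sigma}.$$

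Each coefficient is at most $N/4+1\le3N/8$ in absolute value. Let

$$S(\theta)=\sum_{k\ne1}\sum_{\sigma=\pm1}|\langle x_{k,\sigma},\theta\rangle|.$$

This is a norm, because the vectors involved span $\mathbb R^d$. We have shown that $2|\langle x_*,\theta\rangle|\le\frac34NS(\theta)$.

*Step 3: a bad input.* Give label $L>0$ to group 1 and label $0$ to everyone else. Let $W_1$ be the total weight of group 1. Use $|t|\ge t$ on group 1 and $w_i\ge w_*$ on the other groups. Together with (6), this shows that the objective (1) at $\theta$ is at least

$$LW_1-2w_*\langle x_*,\theta\rangle+Nw_*S(\theta)-C\ \ge\ LW_1+\tfrac14Nw_*S(\theta)-C.$$

At $\theta=0$ the objective equals $LW_1+\Omega(0)$. The minimizers therefore stay bounded as $L\to\infty$, and the squared error is $2NL^2(1+o(1))$.

The coefficient vector $L\mathbf u_1$ has squared error $2N(d-1)\kappa^2L^2$. Hence

$$\beta\ge\frac1{(d-1)\kappa^2}=\frac{(d-1)N^2}4\ge\frac{d-1}{1024\,\gamma^2}.\qquad∎$$

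### B.3 Proofs for the Frontier

#### B.3.1 Proof of Theorem 4.1

Let $\Phi(v,w')=\sum_iw_i'|\tilde y_i-v_i|$. This function is continuous, convex in $v$ and linear in $w'$. Since $\mathcal W_\beta$ is bounded and $w'\ge\omega>0$, one compact ball in $V$ contains the minimizers of $\Phi(\cdot,w')$ for all $w'\in\mathcal W_\beta$. The minimax theorem [11], applied on that ball, gives $(a,w)$ with

$$\Phi(a,w')\le\Phi(a,w)\le\Phi(v,w)\qquad(v\in V,\ w'\in\mathcal W_\beta).\tag{7}$$

The pair $(a,w)$ does not depend on the reports. Group strategyproofness thus follows from Lemma 2.3, and $\beta$-robustness from Lemma 3.1.

Now suppose $y=\tilde y$. By (7), the anchor $a$ minimizes (3), and the tie-breaking rule selects it. Let $e=y-a$ and $r=y-Py$. We may assume $e\ne0$.

The second inequality in (7), with $v=Py$, gives

$$\Phi(a,w)^2\le\|w\|^2\|r\|^2\le(\beta-1)\|r\|^2.\tag{8}$$

For a lower bound, put $T=\sum_i\omega_i|e_i|$. Since $\|\omega\|^2=d\le\beta-1$, there is $\lambda\ge0$ such that $w'=\omega+\lambda|e|$ has squared norm $\beta-1$. Equivalently,

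$$2\lambda T+\lambda^2\|e\|^2=\beta-1-d.$$

Then $w'\in\mathcal W_\beta$, and the first inequality in (7) gives

$$\Phi(a,w)^2\ge\big(T+\lambda\|e\|^2\big)^2=T^2+(\beta-1-d)\|e\|^2.$$

By (2), $T^2\ge\|Pe\|^2=\|e\|^2-\|r\|^2$. Therefore

$$\Phi(a,w)^2\ge(\beta-d)\|e\|^2-\|r\|^2.\tag{9}$$

Combining (8) and (9) yields $(\beta-d)\|e\|^2\le\beta\|r\|^2$. ∎

#### B.3.2 Proof of Theorem 4.2

We use an unbalanced version of the design in Lemma 2.4. For $0<\varepsilon<1/d$, let $V=c^\perp$ with

$$c=\big(\sqrt\varepsilon,\dots,\sqrt\varepsilon,\sqrt{1-d\varepsilon}\big)\in\mathbb R^{d+1}.\tag{10}$$

First take $\varepsilon=1/(d+1)$. If $\beta<d+1$, Lemma B.2 gives $M(y;z)=y$ for all $y$. This is impossible for $y\notin V$, so $\beta\ge d+1$.

Next take any $\varepsilon<1/\beta$. For every value of the advice, Lemma B.2 shows that the first $d$ agents are fitted exactly. The residual $e=y-M(y;z)$ satisfies $\langle c,e\rangle=\langle c,y\rangle$. Hence

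$$\|e\|^2=\frac{\langle c,y\rangle^2}{1-d\varepsilon}=\frac{\mathrm{OPT}(y)}{1-d\varepsilon}.$$

This holds in particular for $y\notin V$ and $z=A(y)$, so $\alpha\ge1/(1-d\varepsilon)$. Letting $\varepsilon\uparrow1/\beta$ finishes the proof. ∎

#### B.3.3 Proof of Theorem 4.4

Group strategyproofness and robustness follow from Lemmas 2.3 and 3.1.

Define $\xi_i=y_i-a_i$ if $\operatorname{sgn}(y_i-a_i)\ne\operatorname{sgn}(\tilde y_i-a_i)$, and $\xi_i=0$ otherwise. In the first case $a_i$ lies weakly between $y_i$ and $\tilde y_i$. Thus $|\xi|\le|y-\tilde y|$.

By (7), there are $s_i\in\partial|\tilde y_i-a_i|$ with $w\circ s\in V^\perp$. Let $y'=y-\xi$. Each $y_i'-a_i$ is either zero or has the sign of $\tilde y_i-a_i$, so $s_i\in\partial|y_i'-a_i|$ as well. Hence $a$ minimizes $\sum_iw_i|y_i'-v_i|$ over $v\in V$.

Now let $v=M(y)$. Using (2), the optimality of $v$ in (3), and the minimality of $a$ for $y'$, we get

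$$\eta\|v-a\|\le\eta\sum_i\omega_i|v_i-a_i|\le\sum_iw_i\big(|y_i-a_i|-|y_i-v_i|\big)\le2\sum_iw_i|\xi_i|\le2\sqrt\beta\,\|\xi\|.$$

In particular, $v=a$ when $\xi=0$.

Let $\delta=\|y-\tilde y\|$. Theorem 4.1 gives

$$\|\tilde y-a\|\le\sqrt{\alpha\,\mathrm{OPT}(\tilde y)}\le\sqrt\alpha\,\big(\sqrt{\mathrm{OPT}(y)}+\delta\big).$$

By the triangle inequality,

$$\|y-v\|\le\sqrt{\alpha\,\mathrm{OPT}(y)}+\big(1+\sqrt\alpha+2\sqrt\beta/\eta\big)\delta.$$

The claim follows because $1\le\alpha\le\beta$ and $\eta<1$. ∎

### B.4 Proofs of the Additional Results

#### B.4.1 Proof of Theorem A.1

*Part 1.* Fit affine functions on $\mathbb R^{d-1}$. Place a cluster of $N_1$ agents at each of the $d$ vertices of a simplex, and a cluster of $N_0$ agents at its centroid. The only constraint on fitted values is that the value at the centroid equals the mean of the values at the vertices.

Restrict attention to label vectors that are constant on clusters, and multiply each cluster's value by the square root of its size. This identifies such vectors isometrically with $\mathbb R^{d+1}$. Under this identification, $V$ is the hyperplane with normal

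$$\Big(\frac{1}{d\sqrt{N_1}},\dots,\frac{1}{d\sqrt{N_1}},-\frac{1}{\sqrt{N_0}}\Big).$$

Up to signs and scaling, this is (10) with $\varepsilon=N_0/(dN_0+d^2N_1)$. These values of $\varepsilon$ are dense in $(0,1/d)$ and include $1/(d+1)$.

Members of a cluster share one fitted value. Lemma B.1 therefore extends to clusters, by moving their members one at a time. Lemma B.2 and the argument in B.3.2 then apply unchanged.

*Part 2.* It suffices to reprove Lemma B.2. Suppose $M_i(y)\ne y_i$. Choose $j\ne i$, and let $y'$ be $y$ with $y_j$ replaced by $M_j(y)$. At $y'$, agent $j$ can obtain zero loss by reporting $y_j$, so $M_j(y')=M_j(y)$.

No other agent $k$ has different losses at $y$ and $y'$. Otherwise the coalition $\{j,k\}$ would gain by moving from one of these profiles to the other.

Repeat this step for every $j\ne i$. In the final profile only agent $i$ has a nonzero residual, so the ratio is $1/c_i^2$. Hence $\beta c_i^2\ge1$. ∎

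#### B.4.2 Proof of Theorem A.2

For $\alpha\ge2$, the claimed bound is at most $d/2$, and it follows from Lemma 2.4.

Let $1<\alpha<2$, and use the design (10) with $\varepsilon=2(1-1/\alpha)/d<1/d$. Take $y=c$ with the correct advice, so that $\mathrm{OPT}(y)=1$. Let $e$ be the random residual, and let $J$ be the number of $i\le d$ with $e_i\le0$. Cauchy–Schwarz on the positive coordinates of $e$ gives

$$1=\langle c,e\rangle\le\|e\|\sqrt{1-\varepsilon J}.$$

By Jensen's inequality,

$$\alpha\ge\mathbb E\,\frac1{1-\varepsilon J}\ge\frac1{1-\varepsilon\,\mathbb EJ}.$$

Thus $\mathbb EJ\le d/2$, and some $i\le d$ has $\Pr(e_i>0)\ge1/2$.

Keep the advice fixed and raise $y_i$ by $L$. By Lemma B.1, the expected squared error is at least $L^2/2$. The optimum is $(1+\sqrt\varepsilon L)^2$. Letting $L\to\infty$ gives

$$\beta\ge\frac1{2\varepsilon}=\frac{d\alpha}{4(\alpha-1)}.\qquad∎$$

#### B.4.3 Proof of Theorem A.3

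*Upper bound.* We use Lewis weights [4, 8]. These are numbers $\ell_i>0$ with $\sum_i\ell_i=d$ such that $\ell_i$ is the leverage of row $i$ of $\operatorname{diag}(\ell)^{1/2-1/q}X$. Put $\bar\omega_i=\ell_i^{1/q'}$.

For $v\in V$, let $t_i=v_i/\ell_i^{1/q}$ and $T=\sum_i\ell_i|t_i|=\sum_i\bar\omega_i|v_i|$. The last inequality in (2), applied to the rescaled design, gives

$$t_i^2\le\sum_j\ell_jt_j^2\le\|t\|_\infty T.$$

Hence $\|t\|_\infty\le T$, and $\|v\|_q^q=\sum_i\ell_i|t_i|^q\le T^q$. That is,

$$\|v\|_q\le\sum_i\bar\omega_i|v_i|\qquad(v\in V).\tag{11}$$

Define Saddle-Point LAD with the weight set $\{w\ge\bar\omega:\|w\|_{q'}\le B\}$. This set is nonempty because $B^{q'}>d$. The saddle point exists and the mechanism is group strategyproof, as in B.3.1.

Let $v$ be the output and let $v^*$ be a best $\ell_q$ fit to $y$. By (11), the optimality of $v$, and Hölder's inequality,

$$\|v-v^*\|_q\le\sum_iw_i|v_i-v_i^*|\le2\sum_iw_i|y_i-v_i^*|\le2B\|y-v^*\|_q.$$

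This proves robustness $1+2B$.

If $y=\tilde y$, the output is $a$. Let $e=y-a$, which we may assume is nonzero. Since $B^{q'}-d=(B/\alpha)^{q'}$, the weights

$$w_i'=\Big(\ell_i+(B/\alpha)^{q'}\,\frac{|e_i|^q}{\|e\|_q^q}\Big)^{1/q'}$$

belong to the weight set. The saddle-point inequalities give

$$\frac B\alpha\|e\|_q\le\Phi(a,w')\le\Phi(v^*,w)\le B\|y-v^*\|_q.$$

This is $\alpha$-consistency.

*Lower bound.* For $B^{-q'}<\varepsilon<1/d$, let $V=c^\perp$ with

$$c_i=\varepsilon^{1/q'}\quad(i\le d),\qquad c_{d+1}=(1-d\varepsilon)^{1/q'}.$$

Since $\|c\|_{q'}=1$, the $\ell_q$ distance from $y$ to $V$ is $|\langle c,y\rangle|$.

Suppose $\beta<\varepsilon^{-1/q'}$. The argument of Lemma B.2 then forces the first $d$ agents to be fitted exactly. The ratio on every $y\notin V$ is $(1-d\varepsilon)^{-1/q'}$, which exceeds $\alpha$ by the choice of $\varepsilon$. This contradicts consistency.

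Hence $\beta\ge\varepsilon^{-1/q'}$. Letting $\varepsilon\downarrow B^{-q'}$ gives $\beta\ge B$. ∎
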